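# Stochastic Single-Machine-Tardiness Scheduling with Independent Processing Times: A Quasi-Polynomial Approximation Scheme up to a Small Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed sequence is sought for $k$ jobs with independent random processing times, so as to minimize the expected total weighted tardiness on one machine. The distributions are known only through samples, and they are arbitrary apart from a known bound $\Delta^2$ on their second moments. It is shown that a sequence of cost at most $(1+\varepsilon)F^*+\delta\Delta\gamma_{\max}$ can be found, with probability at least $1-\delta$, in time $\exp((\log(k/\delta)+1/\varepsilon)^{O(1)})$. Here $F^*$ is the optimal value and $\gamma_{\max}$ the largest weight. Neither the due dates nor the machine speed are relaxed. The result follows from a scheme for arbitrary bounded nondecreasing job costs and bounded integer processing times, which rests on a structure theorem for nearly optimal sequences. Furthermore, without the additive term, approximation within any constant factor is shown to be NP-hard, even for unit weights and explicitly given distributions.

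**Keywords.** Stochastic scheduling, single-machine tardiness problem, approximation schemes, stochastic dominance, sampling.

## 1 Introduction

In the *single machine total tardiness problem* (SMTTP), jobs $1,\ldots,k$ with processing times $p_i\ge0$, due dates $d_i\ge 0$ and weights $\gamma_i\ge0$ are to be put into an order $x=(x(1),\ldots,x(k))$ that minimizes

$$\sum_{j=1}^k\gamma_{x(j)}\,[p_{x(1)}+\ldots+p_{x(j)}-d_{x(j)}]^+ .$$

With unit weights, the problem is NP-hard (Du and Leung [6]), but it has a fully polynomial approximation scheme (Lawler [11]). For general weights, and even for arbitrary nondecreasing job costs, Cheung et al. [3] obtain the factor $4+\varepsilon$ in polynomial time. For quasi-polynomially bounded data, Antoniadis et al. [1] obtain $1+\varepsilon$ in quasi-polynomial time, building on Höhn, Mestre and Wiese [8]. Armbruster, Rohwedder and Wiese [2] give such a scheme for weighted tardiness with release dates.

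If the processing times are independent random variables $P_i\ge0$, and the order has to be fixed before any of them is observed, one arrives at the *stochastic* problem (SSMTTP):

$$\text{Minimize } F(x)=\mathbf E\Big(\sum_{j=1}^k\gamma_{x(j)}\,[P_{x(1)}+\ldots+P_{x(j)}-d_{x(j)}]^+\Big). \tag{1}$$

More generally, each job $i$ may have its own nondecreasing cost function $g_i$:

$$\text{Minimize } F(x)=\sum_{j=1}^k\mathbf E\,g_{x(j)}(P_{x(1)}+\ldots+P_{x(j)}). \tag{2}$$

This includes, for example, the expected weighted number of tardy jobs. The optimal value is denoted by $F^*$.

Gutjahr, Hellmayr and Pflug [7] studied (1) for arbitrary distributions that are accessible only by sampling. Their stochastic branch-and-bound method converges to an optimum with probability one, but they report that it is limited to few jobs. This raises the question whether nearly optimal sequences can be found in this generality without exponential effort.

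Other published work that we know of does not settle the question. Exact sequencing rules require special distributions or compatible data (see Pinedo [14]). The approximation results of Kasperski and Zieliński [10] on expected weighted tardiness assume deterministic processing times. The scheme of Hwang [9] concerns total completion time and Bernoulli jobs. Approximation schemes exist for choosing a *single set* of random items: Li and Yuan [12] treat general distributions but relax the capacity, whereas De [4] keeps the capacity for several classes of distributions. A sequence, however, consists of $k$ nested sets. Each has its own completion time distribution, and the cost may hinge on small tail probabilities of any of them.

The main aim of this article is to give a positive answer. If $\mathbf E(P_i^2)\le\Delta^2$ for all $i$ and $\Delta$ is known, we find with probability at least $1-\delta$ a solution of (1) with

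$$F(x)\le(1+\varepsilon)F^*+\delta\,\Delta\max_i\gamma_i .$$

The number of samples is polynomial in $k/\delta$, and the running time is $\exp((\log(k/\delta)+1/\varepsilon)^{O(1)})$. Thus the time remains quasi-polynomial when $\delta$ is any inverse power of $k$. An analogous result holds for (2) with bounded costs and bounded integer processing times. We also show that without an additive term, no constant factor is attainable in polynomial time unless P = NP, even for unit weights.

Several ingredients have precedents. Paying for a coarsened solution by postponing a few additional jobs is an idea of the deterministic schemes [8, 1]. Dynamic programming over additive statistics of distributions is used in [12], with compound Poisson approximation, and in [4], with normal approximation and enumeration of the dominant items. The central new step is Lemma 4.1, which moves jobs forward to a few checkpoints. The frequent delays caused by these jobs are offset by postponing other jobs. Their rare delays are absorbed by the rare delays of jobs already scheduled.

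The paper is organized as follows. Section 2 introduces an approximate stochastic order. Section 3 describes job sets by short additive signatures. Section 4 proves the structure theorem, and section 5 turns it into an algorithm for (2). Section 6 contains the application to the SSMTTP and the hardness result.

## 2 Approximate Stochastic Dominance

Up to the statement of Theorem 5.1, we consider problem (2) in the form it takes after sampling. Each $P_i$ is uniformly distributed on a list of $2^B$ numbers from $\{0,\ldots,M\}$, where $B\ge2$, $M\ge1$, and repetitions are allowed. The $g_i$ are nondecreasing functions from the nonnegative integers to $[0,1]$. Given $\varepsilon,\delta\in(0,1/2]$, set

$$L=\lceil C_0\,(B+\log_2(kM/\delta)+1/\varepsilon)\rceil,\qquad \rho=L^{-6},$$

where $C_0$ is a sufficiently large absolute constant. All constants hidden in $O(\cdot)$ are absolute.

For a set $A$ of jobs, let $P(A)=\sum_{i\in A}P_i$. A Poisson variable with mean $\lambda$ is denoted by $\mathrm{Po}(\lambda)$. Summands are independent unless a coupling is specified.

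**Definition 2.1.** We write $X\preceq_\eta Y$ if

$$\mathbb P(X>z)\le e^{\eta}\big(\mathbb P(Y>z)+\eta e^{-L}\big)\quad\text{for all real } z,$$

and $X\preceq Y$ if this holds with $\eta=O(\rho)$.

Thus $\preceq_0$ is the usual stochastic order. Three rules follow directly from the definition:

- If $X\preceq_\eta Y\preceq_{\eta'}Z$, then $X\preceq_{\eta+\eta'}Z$.
- If $X\preceq_\eta Y$, then $X+Z\preceq_\eta Y+Z$ for independent $Z$.
- If $X\preceq_\eta Y$ and both take nonnegative integer values, then integration over the level sets of $g_i$ gives
$$\mathbf E\,g_i(X)\le e^\eta\big(\mathbf E\,g_i(Y)+\eta e^{-L}\big). \tag{3}$$

An event of probability $O(e^{-2L})$ is called *negligible*. Since $e^{-L}\le\rho$, such an event may be disregarded in a proof of $X\preceq Y$.

Let $Q_i(u)$ be the $\lceil 2^Bu\rceil$-th largest entry in the list of job $i$. We may write $P_i=Q_i(U_i)$ with independent $U_i$, uniform on $(0,1]$. The number $m_i=Q_i(1/2)$ is a median of $P_i$. Put

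$$y_{i,1}=m_i,\qquad y_{i,b}=Q_i(2^{-b})-m_i\quad(2\le b\le B).$$

Then $\mathbb P(P_i\ge y_{i,b})\ge2^{-b}$ for all $b$. For $z\ge0$, we also have

$$\mathbb P(P_i-m_i>z)\le 2^{1-b},\quad\text{where } b\ge2\text{ is the first index with } y_{i,b}>z. \tag{4}$$

If there is no such index, the probability is zero. Since $1-e^{-4p}\ge2p$ for $0\le p\le1/4$, it follows that

$$P_i\preceq_0 y_{i,1}+\sum_{b=2}^B y_{i,b}\,\mathrm{Po}(4\cdot2^{-b}). \tag{5}$$

We need two situations in which a sum of processing times absorbs an extra delay. Both are obtained by a change of measure.

**Lemma 2.1.** Let $\psi_j:(0,1]\to[-1,1]$ satisfy $\mathbf E\psi_j(U_j)=0$, and put $V=\sum_j\mathbf E\psi_j(U_j)^2$. Let $\tilde U_j$ be independent with densities $1+\theta\psi_j$, where $0\le\theta\le1$ and $\theta\sqrt{L(V+L)}=O(\rho)$. Then $\sum_jQ_j(\tilde U_j)\preceq\sum_jQ_j(U_j)$.

**Proof.** The sum $\sum_j\psi_j(\tilde U_j)$ has mean $\theta V$ and variance at most $2V$. By Bernstein's inequality, it is at most $\theta V+O(\sqrt{VL}+L)$ outside a negligible event. Where this bound holds, the likelihood ratio satisfies
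$$\prod_j(1+\theta\psi_j)\le\exp\Big(\theta\sum_j\psi_j\Big)\le e^{O(\rho)}.\qquad\square$$

**Lemma 2.2.** Let $b\ge2$, and let $W$ be a set of $n$ jobs with $y_{j,b}\ge y\ge0$. If $s\ge1$ and
$$\frac sn\sqrt{L(n2^{-b}+L)}\le\rho,$$
then $P(W)+y\,\mathrm{Po}(s2^{-b})\preceq P(W)$.

**Proof.** Set $p=2^{-b}$ and $\theta=4s/n$. The hypothesis implies $n\ge L^7s$. For $j\in W$, let $\psi_j$ equal $1$ on $(0,p]$, $-2p$ on $(1/2,1]$, and $0$ elsewhere. Then $V\le2np$, so Lemma 2.1 applies.

The variable $\tilde U_j$ can be obtained from $U_j$ as follows: if $U_j>1/2$, then with probability $2\theta p$ redraw it uniformly from $(0,p]$. Each redraw increases the processing time by at least $y$.

Outside a negligible event, at least $n/4$ of the $U_j$ exceed $1/2$. Condition on such values of the $U_j$, and give each of these indices an exponential clock of rate $2\theta p$. The number of redraws stochastically dominates the number of clocks that ring by time $1$. As long as at most $n/8$ clocks have rung, the others have total rate at least $(n/8)\,2\theta p=sp$. Hence the number of redraws dominates $\min\{\mathrm{Po}(sp),n/8\}$. The event $\mathrm{Po}(sp)>n/8$ is negligible, so
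$$P(W)+y\,\mathrm{Po}(sp)\preceq\sum_{j\in W}Q_j(\tilde U_j)\preceq P(W).\qquad\square$$

For $h>0$, define $v_i(h)=\mathbf E\min\{(P_i-m_i)^2/h^2,\,1\}$.

**Lemma 2.3.** If $\sum_{i\in A}v_i(h)\ge L^{18}$, then $P(A)+L^2h\preceq P(A)$.

**Proof.** For $i\in A$, let $\varphi_i$ be the function $(Q_i-m_i)/h$, truncated to $[-1,1]$, and let $\psi_i=(\varphi_i-\mathbf E\varphi_i)/2$. Zero is a median of $\varphi_i$, and mean and median differ by at most one standard deviation. Hence $v_i(h)=\mathbf E\varphi_i^2\le2\,\mathrm{Var}\,\varphi_i$, which gives $V\ge L^{18}/8$. So Lemma 2.1 applies with $\theta=L^2/V$.

The densities $1+\theta\psi_i$ are nonincreasing. We may therefore couple $\tilde U_i\le U_i$, independently for different $i$. The differences $\psi_i(\tilde U_i)-\psi_i(U_i)$ lie in $[0,1]$ and have total mean $\theta V=L^2$. By Chernoff's bound, their sum is at least $L^2/2$ outside a negligible event. Finally,
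$$Q_i(\tilde U_i)-Q_i(U_i)\ge2h\,\big(\psi_i(\tilde U_i)-\psi_i(U_i)\big),$$
and summing over $i$ proves the claim. $\square$

## 3 Signatures of Job Sets

In this section, the distribution of $P(A)$ is described by $L^{O(1)}$ numbers that can be accumulated exactly, one job at a time. Set $\Lambda=L^{18}$ and $\kappa=L^{-24}$, so that $\kappa\Lambda=\rho$.

A *frame* $f=(H,h,Z)$ consists of

- a set $H$ of at most $L^{52}$ jobs,
- a scale $h\in\{\frac12,1,2,4,\ldots\}$ with $h\le2kM$, and
- a grid $Z\subseteq\{0,\ldots,M\}$ of at most $L^{26}$ points, containing $0$ and $M$.

For $i\notin H$, write $P_i=m_i+X_i+R_i$, where $X_i=(P_i-m_i)\,\mathbf 1\{|P_i-m_i|\le h\}$. Such a job is *light* if $v_i(h)\le\kappa$ and, for every $b\ge2$, at least $L^{50}$ jobs $j\in H$ satisfy $y_{j,b}\ge y_{i,b}$.

For a job set $A$, let $\sigma_f(A)$ be the vector with the following entries:

- $|A\cap H|$, and the number of jobs in $A\setminus H$ that are not light;
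- $\sum_{i\in A}v_i(h)$, $\ \sum_{i\in A\setminus H}(m_i+\mathbf EX_i)$, and $\sum_{i\in A\setminus H}\mathrm{Var}\,X_i$;
- the values at all $z\in Z$ of the two functions $\nu_A^\pm(z)=\sum_{i\in A\setminus H}\mathbb P(\pm R_i>z)$.

Clearly $\sigma_f(A)=\sum_{i\in A}\sigma_f(\{i\})$, and each entry is a dyadic rational with $O(L)$ bits.

**Definition 3.1.** The pair $(f,\sigma_f(A))$ is a *signature* of $A$ if

1. $H\subseteq A$, and all jobs in $A\setminus H$ are light;
2. $\sum_{i\in A}v_i(h)\le4\Lambda$, and this sum is at least $\Lambda$ unless $h=\frac12$;
3. $\nu_A^\pm(z)\le(1+\kappa)\,\nu_A^\pm(z')$ whenever $z$ and $z'>z+1$ are consecutive points of $Z$.

These conditions depend only on $f$ and $\sigma_f(A)$. A signature has $L^{O(1)}$ bits.

**Lemma 3.1.** Every job set $A$ has a signature.

**Proof.** Take the smallest scale $h$ with $\sum_{i\in A}v_i(h)\le4\Lambda$. Any $h\ge kM$ satisfies this inequality, and condition 2 follows from $v_i(h)\ge v_i(h/2)/4$.

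Put into $H$ the at most $4L^{42}$ jobs of $A$ with $v_i(h)>\kappa$. For each $b\ge2$, add the $L^{50}$ jobs of $A$ with the largest $y_{i,b}$, or all of $A$ if there are fewer. This gives condition 1.

The functions $\nu_A^\pm$ are nonincreasing, and their positive values lie in $[2^{-B},k]$. Let $Z$ consist of $0$, $M$, and all pairs $z,z+1$ between which one of $\lfloor\log_{1+\kappa}\nu_A^\pm\rfloor$ changes, where $\log0=-\infty$. These are $O(L^{25})$ points, and condition 3 holds. $\square$

We shall use the following one-dimensional case of a theorem of Zaitsev [15].

**Theorem 3.1** (Zaitsev). There is an absolute constant $c>0$ with the following property. Let $S$ be a sum of independent random variables, each within distance $a>0$ of its mean. Let $\Gamma$ be normal with the same mean and variance as $S$. Then for all real $z$ and all $\lambda>0$,
$$\mathbb P(S>z+\lambda)\le\mathbb P(\Gamma>z)+c\,e^{-\lambda/(ca)},$$
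and the same holds with $S$ and $\Gamma$ interchanged.

**Lemma 3.2.** If $A$ and $A'$ have a common signature, then $P(A')\preceq_{O(L\rho)}P(A)$.

**Proof.** (a) *Separating small and large deviations.* For a light job, $p_i=\mathbb P(R_i\ne0)\le v_i(h)\le\kappa$. Write $X_i=(1-\xi_i)X_i^\circ$ and $R_i=\xi_iJ_i$, where $\xi_i$ is Bernoulli with mean $p_i$, $|X_i^\circ|\le h<|J_i|$, and $\xi_i,X_i^\circ,J_i$ are independent.

Let $\xi_i^*$ be an independent copy of $\xi_i$. Then $X_i^*=(1-\xi_i^*)X_i^\circ$ has the law of $X_i$ and is independent of $R_i$. The difference $X_i-X_i^*$ has mean zero, absolute value at most $h$, and variance $2p_i\mathbf EX_i^2\le2\kappa v_i(h)h^2$. These variances add up to at most $h^2$. Put
$$X^*(A)=\sum_{i\in A\setminus H}(m_i+X_i^*),\qquad R(A)=\sum_{i\in A\setminus H}R_i .$$
By Bernstein's inequality, outside a negligible event,
$$|P(A)-P(H)-X^*(A)-R(A)|=O(Lh).$$
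The three subtracted terms are independent. The same statements hold for $A'$.

(b) *Small deviations.* The sums $X^*(A)$ and $X^*(A')$ have equal means and variances. Two applications of Theorem 3.1 give $X^*(A')\preceq X^*(A)+O(Lh)$.

(c) *Large deviations.* Give each light job a Poisson process on $[0,1]$ of rate $\lambda_i=-\ln(1-p_i)$, so that $p_i\le\lambda_i\le(1+\kappa)p_i$. Mark its points with independent copies of $J_i$. We may identify $R_i$ with the first mark, or with $0$ if there is no point.

Let $\Pi(A)$ be the sum of all marks of the jobs in $A\setminus H$, and let $K(A)$ be the set of those jobs that have a point. As $\mathbf E|K(A)|\le4\Lambda$, the event $|K(A)|>8\Lambda$ is negligible. The same notation and bound apply to $A'$. We make three comparisons.

First, condition on $K(A')$ and on the first marks. The probability that no job has a second point is
$$\prod_{i\in K(A')}\frac{\lambda_i(1-p_i)}{p_i}\ge(1-\kappa)^{|K(A')|},$$
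which is $e^{-O(\rho)}$ if $|K(A')|\le8\Lambda$. Hence $R(A')\preceq\Pi(A')$.

Secondly, condition 3 and monotonicity show that $\nu_A^\pm(z)$ and $\nu_{A'}^\pm(z)$ agree within a factor $1+\kappa$ at every $z\ge0$. So the intensities of marks above $z$ in $\Pi(A)$ and $\Pi(A')$ agree within a factor $q=(1+\kappa)^2$, and so do the intensities of marks below $-z$. Modify $\Pi(A)$ by multiplying the intensity of positive marks by $q$ and dividing that of negative marks by $q$. Call the result $\tilde\Pi$.

A Poisson sum of positive marks increases stochastically with its tail intensities. Applying this to each sign gives $\Pi(A')\preceq_0\tilde\Pi$. On configurations with $N$ points, the likelihood ratio of the modified process to the original one is at most $q^Ne^{O(\kappa\Lambda)}$. For the modified process, $N=O(\Lambda)$ outside a negligible event. Thus $\Pi(A')\preceq\Pi(A)$.

Thirdly, we show that
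$$P(H)+\Pi(A)\preceq_{O(L\rho)}P(H)+R(A). \tag{6}$$
We may assume $A\ne H$. Put $y_b=\max_{i\in A\setminus H}y_{i,b}$. Condition on $K(A)$, with $|K(A)|\le8\Lambda$, and on the times and marks of the first points. The remaining marks form a Poisson process. By (4), its intensity above $z\ge0$ is at most
$$2\sum_{i\in K(A)}\mathbb P(P_i-m_i>z)\le\sum_{b\ge2:\;y_b>z}32\Lambda\,2^{-b}.$$
Discarding the remaining negative marks, we obtain
$$\Pi(A)\preceq R(A)+\sum_{b=2}^By_b\,\mathrm{Po}(32\Lambda\,2^{-b}).$$
For each $b$, the set $H$ contains $n=L^{50}$ jobs with $y_{j,b}\ge y_b$. The hypothesis of Lemma 2.2 holds with $s=32\Lambda$, because $32L^{-6.5}\le\rho$. So $P(H)$ absorbs the $B-1$ Poisson terms one after another, which proves (6).

(d) Combining (a), (b) and (c) gives $P(A')\preceq_{O(L\rho)}P(A)+O(Lh)$. If $h\ge1$, the shift $O(Lh)$ is removed by condition 2 and Lemma 2.3. If $h=\frac12$, all $X_i$ vanish, so no shift arises in (a) or (b). $\square$

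## 4 Few Checkpoints Suffice

A signature does not record which jobs have already been scheduled. We now show that an algorithm can do without this information.

Let $T$ be the least power of two with $T\ge k$. An *assignment* $\tau$ gives each job $i$ a *slot* $\tau_i\in\{1,\ldots,T\}$. A slot may hold any number of jobs. Set

$$S_t(\tau)=\{i:\tau_i\le t\},\qquad \Phi(\tau)=\sum_{i=1}^k\mathbf E\,g_i\big(P(S_{\tau_i}(\tau))\big).$$

Sorting the jobs by slots yields a permutation $x$ with $F(x)\le\Phi(\tau)$. The positions in an optimal permutation define an assignment $\tau^*$ with $\Phi(\tau^*)=F^*$.

The *dyadic intervals* are obtained from $\{1,\ldots,T\}$ by repeated halving. The left and right halves of $I$ are denoted by $I^-$ and $I^+$.

Call a random variable $Y$ on $\{0,\ldots,kM\}$ *coarse* if each tail probability $\mathbb P(Y>z)$ is either $0$ or $(1+\rho)^{-j}$ with $j\in\{0,\ldots,3L^7\}$. Rounding down the tail probabilities of $P(S_t(\tau^*))$ gives coarse variables $Y_t$, stochastically nondecreasing in $t$, with

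$$Y_t\preceq_0P(S_t(\tau^*))\preceq Y_t. \tag{7}$$

The *reference costs* $c_i(t)=\max\{\mathbf E\,g_i(Y_t),\,2^{-L}\}$ are nondecreasing in $t$ and satisfy

$$\sum_ic_i(\tau_i^*)\le F^*+k2^{-L}. \tag{8}$$

**Definition 4.1.** A *test* is a job set of the form
$$\{j:\ a\le y_{j,b}\le a',\ \ \mathbf E\,g_j(Y)\le\alpha\},$$
where $a,a'\in\{0,\ldots,2M\}$, $1\le b\le B$, $Y$ is coarse, and $\alpha\in\{1,2^{-1},\ldots,2^{-L}\}$. A *rule* is a union of at most $L^3$ tests.

A coarse distribution is determined by $O(L^7)$ breakpoints, so a rule can be written down with $L^{O(1)}$ bits. Note that a condition $c_j(t)\le\alpha$ has the form permitted in a test.

**Lemma 4.1.** Let $I$ be a dyadic interval with $|I|\ge2$, let $\tau$ be an assignment, and let $K$ be a set of jobs with slots in $I$. There exist a rule $D$, a set $C\subseteq I^+$ of at most $L^{17}$ *checkpoints*, and an assignment $\tau'$ that agrees with $\tau$ outside $K$, such that:

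(i) $\tau_i'\in I^+$ for $i\in K\cap D$, and $\tau_i'\in I^-\cup C$ for $i\in K\setminus D$.

(ii) $\sum_{i\in K}c_i(\tau_i')\le(1+4L^{-3})\sum_{i\in K}c_i(\tau_i)$.

(iii) $P(S_t(\tau'))\preceq_{O(L^3\rho)}P(S_t(\tau))$ for $t\in I$, and $S_t(\tau')=S_t(\tau)$ for $t\notin I$.

**Proof.** Let $K^\pm=\{i\in K:\tau_i\in I^\pm\}$, and let $r_0$ be the first slot of $I^+$. For $\alpha$ and $b$ as in Definition 4.1 and $a\in\{1,2,4,\ldots\}$, form the *group*
$$G=\{i\in K^+:\ \alpha/2<c_i(\tau_i)\le\alpha,\ \ a\le y_{i,b}<2a\}.$$
Groups with different parameters are regarded as different. There are at most $L^3$ nonempty groups, and each job belongs to at most $B\le L$ of them. Put
$$n_G=\lfloor |G|/L^4\rfloor,\qquad s_G=\lfloor|G|/L^{13}\rfloor,$$
so that $n_G\ge L^9s_G$.

Start with $C=\{r_0\}$ and $D=\emptyset$. Sort each group by slots, and add the slot of every $(s_G+1)$-th member to $C$. This adds at most $L^{13}$ checkpoints per group. Afterwards, an interval of slots without a checkpoint holds at most $s_G$ jobs of $G$.

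Now treat the groups with $s_G\ge1$ one after another. We keep a *pool* of jobs, initially $K^-$. A job leaves the pool as soon as it is moved. Call $G$ *dense* if $n_G2^{-b}\ge L^2$, and *sparse* otherwise. Since $n_G\ge L^9$, a sparse group has $b\ge2$.

*Dense group.* For $r\in I^+$, consider the test
$$E_r=\{j:\ a\le y_{j,b}<2a,\ \ c_j(r)\le\alpha\}.$$
Call $r$ *rich* if $E_r$ contains at least $n_G$ pool jobs when the treatment of $G$ begins. The rich slots form an initial segment of $I^+$. Perform both of the following steps, where applicable.

- If there is a rich slot, let $r_G$ be the last one and add it to $C$. Move a set $W_G$ of $n_G$ pool jobs from $E_{r_G}$ to slot $r_G$.
- If some slot is not rich, let $r'$ be the first such slot and add the test $E_{r'}$ to $D$. Move the pool jobs in $E_{r'}$, which are fewer than $n_G$, to $r_0$.

A job of $G$ with $\tau_i\ge r'$ belongs to $E_{r'}$. Therefore

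$$i\in G\setminus D\ \Longrightarrow\ r_G\text{ exists and }\tau_i\le r_G. \tag{9}$$

*Sparse group.* Among the pool jobs with $c_j(r_0)\le\alpha$, let $W_G$ consist of the $n_G$ jobs with the largest $y_{j,b}$, and let $y_G$ be the smallest of their values $y_{j,b}$. If there are fewer than $n_G$ candidates, let $W_G$ contain all of them and put $y_G=0$. Move $W_G$ to $r_0$, and add to $D$ the test
$$\{j:\ y_{j,b}>y_G,\ \ c_j(r_0)\le\alpha\}.$$
No job of this test remains in the pool. Every job of $G$ has $c_i(r_0)\le\alpha$ and $y_{i,b}\ge1$, so

$$i\in G\setminus D\ \Longrightarrow\ y_{i,b}\le y_G\text{ and }|W_G|=n_G. \tag{10}$$

After all groups have been treated, move each $i\in K^+\setminus D$ to the last checkpoint not exceeding $\tau_i$. This defines $\tau'$. We have $|C|\le1+L^3(L^{13}+1)\le L^{17}$, and each group has contributed at most one test to $D$.

(i) All jobs of $K^+$ stay in $I^+$, and those outside $D$ are at checkpoints. Every job of $K^-\cap D$ has left the pool. Every job that has left the pool is at a checkpoint, and the others are still in $I^-$.

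(ii) The reference costs of jobs in $K^+$ do not increase. For a group $G$, at most $2n_G$ pool jobs are moved, each to a slot where its reference cost is at most $\alpha$. The resulting increase is at most
$$2n_G\alpha\le4L^{-4}\sum_{i\in G}c_i(\tau_i).$$
Summing over the groups proves (ii).

(iii) The case $t\notin I$ is clear. For $t\in I^-$, we have $S_t(\tau')\subseteq S_t(\tau)$. So let $t\in I^+$, and write $S=S_t(\tau)$. Then $S_t(\tau')=(S\setminus W)\cup A$, where
$$W=\{j\in K^-:\tau_j'>t\},\qquad A=\{i\in K^+\setminus D:\tau_i'\le t<\tau_i\}.$$
For $i\in A$, there is no checkpoint in $(t,\tau_i]$. Hence $|A\cap G|\le s_G$ for every group, and each group meeting $A$ has been treated. For such a group, let $\bar y_G=\max_{i\in A\cap G}y_{i,b}$ and
$$Z_G=\begin{cases}\bar y_G\,s_G&\text{if }b=1,\\ \bar y_G\,\mathrm{Po}(4s_G2^{-b})&\text{if }b\ge2.\end{cases}$$
Each pair $(i,b)$ with $i\in A$ and $y_{i,b}>0$ is accounted for by exactly one group. Thus (5) gives $P(A)\preceq_0\sum_GZ_G$, with independent summands.

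If $G$ is sparse, then $W_G\subseteq S\setminus W$. By (10), Lemma 2.2 applies to $W_G$ with $y=\bar y_G$ and $s=4s_G$, since $4L^{-9}\sqrt{L(L^2+L)}\le\rho$. Therefore
$$P(S\setminus W)+Z_G\preceq P(S\setminus W).$$

If $G$ is dense, then (9) gives $r_G>t$, so $W_G\subseteq W$. Put $\mu=n_G2^{-b}\ge L^2$. Each job in $W_G$ takes time at least $a$ with probability at least $2^{-b}$. On the other hand, $\bar y_G<2a$ and $4s_G2^{-b}\le4L^{-9}\mu$. By Chernoff's bounds,
$$Z_G\le a\mu/2\le P(W_G)$$
except with probability $e^{-\Omega(\mu)}$, which is negligible. Hence $Z_G\preceq P(W_G)$.

The sets $W_G$ are disjoint. Using one comparison for each group meeting $A$, we conclude that
$$P(S\setminus W)+P(A)\ \preceq_{O(L^3\rho)}\ P(S\setminus W)+\sum_{G\text{ dense},\ G\cap A\ne\emptyset}P(W_G)\ \preceq_0\ P(S).\qquad\square$$

Suppose that a rule $D_I$ is given for each dyadic interval with $|I|\ge2$. Let job $i$ start at $\{1,\ldots,T\}$ and pass from $I$ to $I^+$ if $i\in D_I$, and to $I^-$ otherwise. The slot that it finally reaches is called its *home*.

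**Theorem 4.1.** There exist rules $D_I$, checkpoint sets $C_I\subseteq I^+$ with $|C_I|\le L^{17}$, and an assignment $\tau$ such that:

(i) For each job $i$, either $\tau_i$ is its home, or $\tau_i\in C_I$ for some $I$ whose left half contains its home.

(ii) $\Phi(\tau)\le e^{O(L^{-2})}F^*+O(k2^{-L})$.

**Proof.** Start with $\tau^*$, and apply Lemma 4.1 to the dyadic intervals in order of decreasing length. For $I=\{1,\ldots,T\}$, let $K_I$ be the set of all jobs. After the application to $I$ and $K_I$, put
$$K_{I^+}=K_I\cap D_I,\qquad K_{I^-}=\{i\in K_I\setminus D_I:\tau_i'\in I^-\}.$$
By induction, the jobs of $K_I$ have their slots and their homes in $I$. A job of $K_I$ that is passed to neither half has its home in $I^-$, and it stays at a checkpoint in $C_I$. A job that is passed down to a single slot is at its home. This proves (i).

There are at most $L$ interval lengths, and the sets $K_I$ for one length are disjoint. By Lemma 4.1(ii), the total reference cost grows by a factor $e^{O(L^{-2})}$ at most. Each slot $t$ lies in at most $L$ dyadic intervals, so Lemma 4.1(iii) and (7) give $P(S_t(\tau))\preceq_{O(L^{-2})}Y_t$. Now (ii) follows from (3) and (8). $\square$

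## 5 The Approximation Scheme

The algorithm visits the slots from left to right and decides on each job at its home. For the computations, assume that the values of the $g_i$ are multiples of $2^{-L}$.

**1. Representatives.** For each frame $f$, compute all attainable vectors $\sigma_f(A)$ by dynamic programming over the jobs, keeping one set $A$ for each vector. In time $2^{L^{O(1)}}$, this yields all signatures and a *representative* set for each of them.

**2. Plans.** A *plan* consists of an assignment $\tau$ and, for each dyadic interval $I$, a signature $(f_I,\sigma_I)$ of the set $\{i:\tau_i\in I\}$. Let $V_I$ be independent random variables, each distributed as the total processing time of the representative of $(f_I,\sigma_I)$.

Let $\mathcal D(r)$ be the partition of $\{1,\ldots,r\}$ into maximal dyadic intervals. The *price* of job $i$ in slot $r$ is

$$\mathbf E\,g_i\Big(\sum_{I\in\mathcal D(r)}V_I\Big). \tag{11}$$

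The price $\Psi$ of the plan is the sum of the prices of all jobs in their slots. Since $|\mathcal D(r)|\le L$, Lemma 3.2, used in both directions, and (3) give

$$\Phi(\tau)\le e^{O(L^{-4})}\Psi+O(ke^{-L}),\qquad \Psi\le e^{O(L^{-4})}\Phi(\tau)+O(ke^{-L}). \tag{12}$$

**3. Generating plans with little memory.** Let $\mathcal N(r)$ consist of $\{1,\ldots,T\}$ and both halves of every dyadic interval of length at least two that contains $r$. This family includes $\mathcal D(r)$ and all dyadic intervals containing $r$.

A half of $I$ *expires* at the last slot of $I$, and $\{1,\ldots,T\}$ expires at $T$. No member of $\mathcal N(r)$ expires before $r$. Consider the following procedure, in which "choose" denotes a free choice.

**Sweep:**

```
for (t = 1, ..., T)
{ choose a rule D_I for each dyadic I with |I| ≥ 2 that begins at t;
  choose intervals that are neither open nor expired, and open them;
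  for (each newly opened I)
    choose a signature (f_I, σ_I) and set the counter of I to zero;
  abort unless all of N(t) is open and at most L^20 intervals are open;
  for (each job i with home t, in order of indices)
  { choose a slot r ≥ t such that all of N(r) is open;
    output τ_i := r and pay the price (11);
    for (each dyadic I containing r)
      add σ_f({i}) with f = f_I to the counter of I; }
  for (each I that expires at t)
    { abort unless its counter equals σ_I; close and forget I; }
  forget the rules of the intervals that end at t;
}
```

Whether a job has home $t$ depends only on the rules $D_I$ with $t\in I$, and these are in memory.

**Lemma 5.1.** Each completed run of the sweep produces a plan and pays its price. Some completed run produces a plan with the assignment of Theorem 4.1. A cheapest completed run can be found in time $2^{L^{O(1)}}$.

**Proof.** Every job has exactly one home, so it is assigned exactly once. Every dyadic interval is opened exactly once, and all jobs assigned to it are counted while it is open. The checks at expiry therefore certify the signatures. This proves the first assertion.

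For the second, choose the rules and slots of Theorem 4.1, and signatures according to Lemma 3.1. At step $t$, put
$$\mathcal R_t=\{t\}\cup\bigcup_{I\ni t,\ |I|\ge2}\{r\in C_I:r\ge t\},$$
and open all members of $\bigcup_{r\in\mathcal R_t}\mathcal N(r)$ that are not yet open. Jobs with home $t$ have their slots in $\mathcal R_t$, and the union has at most $L^{20}$ members.

It remains to check that no other interval is open. Suppose that $J\in\mathcal N(r)$ was opened at a step $t'<t$ for some $r\in\mathcal R_{t'}$, and that it has not yet expired.

- If $r\ge t$, then $r\in C_I$ for some $I\ni t'$. Since $t'<t\le r$, also $t\in I$, and hence $r\in\mathcal R_t$.
- If $r<t$, then $J$ is either $\{1,\ldots,T\}$ or a half of an interval that contains $r$ and ends no earlier than $t$. In both cases $J\in\mathcal N(t)$.

So the run is completed.

Finally, the memory holds a few indices, at most $L$ rules, and at most $L^{20}$ signatures with their counters. Choices exceeding this limit can be discarded at once. Thus the states of the procedure form an acyclic graph with $2^{L^{O(1)}}$ vertices. Its arc lengths (11) are computed exactly by convolution in time $2^{O(L)}$. A cheapest completed run is a shortest path in this graph. $\square$

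We now return to distributions that are known only through samples. Drawing a sample and evaluating a cost function count as single steps.

**Theorem 5.1.** Let $P_1,\ldots,P_k$ be independent, with arbitrary distributions on $\{0,\ldots,M\}$ for a known $M\ge1$. Let the $g_i$ be nondecreasing with values in $[0,1]$, and let $\varepsilon,\delta\in(0,1/2]$. Using $O(k^4\delta^{-2}\log(k/\delta))$ samples of each $P_i$ and time
$$\exp\big((\log(kM/\delta)+1/\varepsilon)^{O(1)}\big),$$
one can compute a permutation $x$ for problem (2) such that, with probability at least $1-\delta$,
$$F(x)\le(1+\varepsilon)F^*+\delta .$$

**Proof.** Draw $2^B$ samples per job. By the Dvoretzky–Kiefer–Wolfowitz inequality [13], an empirical distribution function deviates from the true one by more than $u$ with probability at most $2\exp(-2^{B+1}u^2)$. For a suitable $2^B$ of the stated order, all $k$ deviations are therefore at most $\delta/(10k^2)$, with probability at least $1-\delta$. Assume that this event occurs.

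Let $\hat F$ be the objective function for independent processing times with the empirical distributions, with each $g_i$ rounded down to multiples of $2^{-L}$. Exchanging one summand at a time shows that the distribution function of every $P(A)$ changes by at most $\delta/(10k)$. Hence, for all $x$,
$$|F(x)-\hat F(x)|\le\delta/10+k2^{-L}\le\delta/5 .$$

Find a cheapest completed run for the empirical instance, and sort the jobs by their slots. By Lemma 5.1, (12) and Theorem 4.1, the resulting permutation satisfies
$$\hat F(x)\le e^{O(L^{-2})}\hat F^*+O(k2^{-L})\le(1+\varepsilon)\hat F^*+\delta/5 .$$
Consequently $F(x)\le(1+\varepsilon)(F^*+\delta/5)+2\delta/5\le(1+\varepsilon)F^*+\delta$. The time bound follows from $B=O(\log(k/\delta))$. $\square$

## 6 Application to the SSMTTP

For tardiness costs, the processing times need be neither integer nor bounded. Arithmetic operations on the input data count as single steps.

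**Theorem 6.1.** In problem (1), let the $P_i\ge0$ be independent with $\mathbf E(P_i^2)\le\Delta^2$ for a known $\Delta>0$, and let $\varepsilon,\delta\in(0,1/2]$. Using $(k/\delta)^{O(1)}$ samples and time $\exp((\log(k/\delta)+1/\varepsilon)^{O(1)})$, one can compute a permutation $x$ such that, with probability at least $1-\delta$,
$$F(x)\le(1+\varepsilon)F^*+\delta\,\Delta\max_i\gamma_i .$$

**Proof.** By scaling, assume $\Delta=\max_i\gamma_i=1$. Put $u=\delta/(8k^2)$ and $M=\lceil u^{-2}\rceil$, and replace $P_i$ by $P_i'=u\min\{\lfloor P_i/u\rfloor,M\}$. Then
$$0\le P_i-P_i'\le u+[P_i-1/u]^+\le u+uP_i^2 .$$
So the new objective function $F'$ satisfies $0\le F(x)-F'(x)\le2uk^2=\delta/4$ for all $x$.

Apply Theorem 5.1 to the processing times $P_i'/u$ and the costs
$$g_i(z)=\frac{\gamma_i\,[\,u\min\{z,kM\}-d_i\,]^+}{ukM},$$
with $\delta/(2ukM)$ in place of $\delta$. This gives $F'(x)\le(1+\varepsilon)\min F'+\delta/2$, and the assertion follows. $\square$

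Some additive error is unavoidable under sampling, since a very rare delay may never be observed. The next result shows that there is also a computational obstacle when the distributions are fully known.

**Theorem 6.2.** For every constant $c\ge1$, it is NP-hard to find a solution of (1) with $F(x)\le cF^*$. This holds even if all weights equal $1$ and the independent processing times take polynomially bounded integer values, with rational probabilities given in binary.

**Proof.** In the hitting set problem, nonempty sets $E_1,\ldots,E_m\subseteq\{1,\ldots,n\}$ are given, and a smallest set meeting all of them is sought. The problem is equivalent to set cover, so it is NP-hard to approximate within any constant factor (see Dinur and Steurer [5]). Given an instance, define
$$\beta=nm^2+1,\qquad w(e)=1+e\beta+e^2\beta^2,\qquad z=n\,w(m)+1,$$
$$\theta=\frac1{2z(n+1)(m+1)^{n+1}},\qquad \pi=(m+1)^{n+1}\theta^{z+1}.$$
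Note that $\theta^z=2z\pi(n+1)$. We use jobs $0,1,\ldots,n$:

- Job $j\ge1$ has due date $2z$. Its *ordinary values* are the numbers $w(e)$ with $j\in E_e$.
- Job $0$ has due date $z-1$. Its ordinary values are the numbers $z-|E_e|\,w(e)$, $1\le e\le m$. In addition, it takes the *exceptional value* $4z$ with probability $\pi$.

Each job takes each of its ordinary values $u$ with probability $\theta^u$, and the value $0$ with the remaining probability. The instance has polynomial size. Adding $m$ dummy jobs of length $0$ and due date $5z$ makes the values polynomial in the number of jobs, without changing any cost.

Fix a permutation $x$. Let $K$ be the set of jobs from $\{1,\ldots,n\}$ that precede job $0$, and let $s=n-|K|$. We claim that job $0$ can finish exactly at time $z$ if and only if $K$ contains some $E_e$.

If $E_e\subseteq K$, let the jobs of $E_e$ take the value $w(e)$, let job $0$ take the complementary value, and let the other jobs take $0$. Conversely, the jobs of $K$ together take less than $z$. So completion at time $z$ requires an equation
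$$w(e_1)+\ldots+w(e_r)=|E_e|\,w(e)$$
for values of $r$ different jobs in $K$. Comparing digits in base $\beta$ gives $r=|E_e|$, $\sum_le_l=re$ and $\sum_le_l^2=re^2$. Thus $\sum_l(e_l-e)^2=0$, and the $r$ jobs form the set $E_e$. This proves the claim.

If $K$ contains some $E_e$, then job $0$ is tardy by at least $1$ with probability at least $\theta^z$. Hence $F(x)\ge2z\pi(n+1)$.

Otherwise, the $s$ jobs outside $K$ form a hitting set. If job $0$ takes its exceptional value, then exactly these jobs and job $0$ are tardy, each by an amount between $2z$ and $4z$. If it does not, only job $0$ can be tardy, and by at most $z$. By the claim, its completion time is then at least $z+1$. There are at most $(m+1)^{n+1}$ such outcomes, each of probability at most $\theta^{z+1}$, so they contribute at most $z\pi$. Therefore
$$2z\pi(s+1)\le F(x)\le5z\pi(s+1).$$

In both cases, $x$ yields a hitting set of some size $s'$ with $2z\pi(s'+1)\le F(x)$; in the first case, take all $n$ elements. If $s^*\ge1$ is the optimal size, then $F^*\le5z\pi(s^*+1)$. So $F(x)\le cF^*$ implies $s'\le5c\,s^*$. $\square$

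In particular, no quasi-polynomial algorithm achieves a constant factor, unless all problems in NP can be solved in quasi-polynomial time.

## 7 Conclusion

For independent processing times with a known bound on their second moments, the problem of [7] can be solved from samples in quasi-polynomial time, up to a factor $1+\varepsilon$ and an additive error that is inverse polynomial on the scale $\Delta\max_i\gamma_i$. No assumption on the shape of the distributions is needed. For bounded integer processing times, the scheme covers all bounded nondecreasing job costs. By Theorem 6.2, exponentially rare events make a purely multiplicative guarantee NP-hard, even in the unweighted case, whose deterministic version has a fully polynomial scheme.

The result is theoretical: the exponent of $L$ is large, and we have not tried to reduce it. It remains open whether the guarantee of Theorem 6.1 can be attained in time polynomial in $k/\delta$ for fixed $\varepsilon$. Policies that reorder the remaining jobs after observing processing times are not covered here.
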